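# Tight Horizon Dependence for Optimal Server Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the server pricing model of Boodaghians, Fusco, Leonardi, Mansour and Mehta, one job with i.i.d. length, value and maximum delay arrives per period. For a fixed distribution, backward induction finds the exactly optimal prices for horizon $T$ with order $T$ arithmetic operations and order $T^2$ bit operations. We ask how much of this work is needed to post just the first price, and show that the right exponent of $T$ is one in both measures. For every distribution, the entire optimal policy can be computed in $T^{1+\varepsilon}$ bit operations, times a polynomial in the instance size. Conversely, the first price alone needs $\Omega(T)$ arithmetic operations on distributions of constant support size, and for one fixed distribution it cannot be computed in $o(T/\log T)$ bit operations. Both lower bounds are unconditional. They follow from showing that the decision whether to offer a single reduced fare can carry out an arbitrary computation.

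## 1 Introduction

A seller of server time must weigh the payment of the current job against the jobs it will displace. Boodaghians et al. [1] model this trade-off as a Markov decision process (MDP) whose state is the backlog. Under a hazard-rate assumption, they compute optimal truthful price menus for $T$ periods in $O(T\mathbb K^3)$ operations, where $\mathbb K$ bounds the number of states and values. They remark that the factor $T$ cannot be removed, because the optimal policy changes over time.

That argument applies to printing all $T$ menus. A seller who is about to open needs only the first one, and there are reasons to expect a shortcut. The revenue of a time-independent policy can be evaluated with $O(\log T)$ matrix products. Repeated squaring also solves deterministic MDPs [2], and logarithmic dependence on the horizon is possible under a stability assumption [3]. Server pricing is moreover a very special MDP: its state is one number, and its value function is monotone.

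There is also a reason to expect the true cost to exceed $T$. The revenues computed by backward induction gain digits in every period, so merely writing them down can take order $T^2$ bits.

**Question.** *As a function of the horizon, how much computation does it take to post the optimal opening price?*

The answer is linear for arithmetic operations, and almost linear for bit operations.

### 1.1 Summary of Our Results

1. We compute an exactly optimal truthful policy and its revenue in $\mathrm{poly}(|Q|)\,T^{1+\varepsilon}$ bit operations, for any fixed $\varepsilon>0$ and any job distribution $Q$ (Theorem 3). The method applies to every finite MDP with rational data.

2. We show that optimal prices can run any bounded program built from affine maps and positive parts, with constant slowdown (Theorem 7). The instances satisfy the assumption of [1], have three values, and have delays in $\{0,1\}$. Only the price of one length in one state is ever in doubt.

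3. We deduce that the opening price requires $\Omega(T)$ arithmetic operations for constant $\mathbb K$, matching [1] (Theorem 8). For one fixed distribution, it cannot be found in $o(T/\log T)$ bit operations (Theorem 10). It is also undecidable whether some optimal policy is eventually periodic (Corollary 11).

All of these results concern exact optimality. In the hard instances, the revenue at stake in the opening decision is exponentially small in $T$, so the lower bounds do not rule out fast approximation.

### 1.2 Related Work

Our model is that of [1]. The revenue of simpler pricing rules for servers and queues is studied in [4, 5].

The closest work is by Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [6]. Answering a question from [2], they prove that finding the first optimal action is EXPTIME-complete when a general MDP and a binary horizon are the input. Their reduction is free to choose the transition graph, and uses a choice of actions for each maximum in a program. In server pricing, one distribution determines all transitions, and our instances have a single binary choice. We also keep the instance size constant and determine the exponent of $T$. We know of no earlier exact algorithm for general finite-horizon MDPs that is polynomial in the instance size and subquadratic in $T$. Irregular optimal policies for general MDPs go back at least to Bather [7], and decidability questions for Bellman operators are studied in [8].

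Several of our tools are borrowed. The algorithm combines Frank–Tardos rounding [9] with fast lattice reduction [10], in a recursion modelled on the half-gcd algorithm [11]. The encoding of Turing machines follows Siegelmann and Sontag [12]. Iterating the tent map is a familiar source of oscillations [13], and counting sign changes is a standard way to bound computation trees [14]. The main new step in the lower bounds is to realize such programs by a job distribution. It uses Sidon-type sets and the classical device of multiplying a polynomial by a factor that makes its coefficients positive.

### 1.3 Structure of the Paper

Section 2 fixes the model. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 some open questions. Appendix A covers the rounding procedure, and Appendix B proves the remaining lemmas.

## 2 Model

**Notation.** A job has integer length $L\ge1$, value $V\ge0$ and integer maximum delay $D\ge0$. Jobs are drawn i.i.d. from a finitely supported distribution $Q$. The largest length, value and delay are $\mathbb L,\mathbb V,\mathbb D$, and $\mathcal V$ is the set of values. For rational $Q$, let $|Q|$ be its encoding length plus $\mathbb L+\mathbb D$. We write $(x)_+=\max\{x,0\}$.

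**Price Menus.** The state $s\in\{0,\dots,\mathbb D+\mathbb L\}$ is the wait until the server is free. In each period the seller posts a menu $\pi$ that is non-decreasing in length, which makes truthful reporting optimal. The arriving job buys if $V\ge\pi(L)$ and $D\ge s$. It then pays $\pi(L)$, and the state becomes $s+L-1$. Otherwise the state becomes $s-1$. Throughout, state $-1$ means state $0$. Rounding prices up shows that prices in $\mathcal V\cup\{\infty\}$ suffice.

**Revenue Objective.** Let $U_n(s)$ be the optimal expected revenue from state $s$ with $n$ periods *left*, and let $U_n=0$ for $n\le0$. The opportunity cost of a sale is $C_n(s,\ell)=U_n(s-1)-U_n(s+\ell-1)$. For $n\ge 0$,

$$U_{n+1}(s)=U_n(s-1)+\max_{\pi}\sum_\ell \mathbb P[L=\ell,\,V\ge\pi(\ell),\,D\ge s]\,\big(\pi(\ell)-C_n(s,\ell)\big),\tag{1}$$

where terms of probability zero are omitted. An *opening menu* for horizon $T$ is a maximizer for $s=0$ and $n=T-1$.

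Assumption 1 of [1] requires $\mathbb P[V\ge\mu'\mid V\ge\mu,D\ge s,L=\ell]$ to be non-decreasing in $\ell$, wherever it is defined, for all $s$ and $0\le\mu<\mu'$. Our algorithm does not need this assumption, and our hard instances satisfy it.

**Cost of Computation.** An *arithmetic algorithm* receives the probabilities and values as real numbers. It may use real constants, and pays one unit for each of $+,-,\times,\div$ and for each sign test. It may be designed separately for each $T$. *Bit operations* are steps of a deterministic multitape Turing machine, with $T$ given in binary.

## 3 Computing the Optimal Policy in Almost Linear Time

To beat quadratic time, we must avoid writing down most of the vectors $U_n$. Truncating them does not work, because a decision may depend on their last digits. We instead replace them by short vectors that lead to the same decisions for a while.

### 3.1 Backward Induction by Sign Tests

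Let $\Delta$ be a common denominator of all numbers $\mathbb P[L=\ell,V\ge\mu,D\ge s]$ and $\mu\,\mathbb P[L=\ell,V\ge\mu,D\ge s]$ with $\mu\in\mathcal V$, chosen with $\mathrm{poly}(|Q|)$ bits. Put $d=\mathbb D+\mathbb L+2$ and

$$x_n=\Delta^n\big(U_n(0),\dots,U_n(\mathbb D+\mathbb L),1\big),\qquad \Lambda=2\Delta\lceil\mathbb V+2\rceil .$$

**Lemma 1.** *There is a deterministic procedure $\mathsf{Step}$ that accesses a vector $x\in\mathbb Z^d$ only by testing signs of $\langle a,x\rangle$ for integer vectors $a$ with $\|a\|_1\le\Lambda$. It uses $\mathrm{poly}(|Q|)$ tests and other bit operations. It returns a menu for each state and an integer matrix $F$ whose rows have $\ell_1$-norm at most $\Lambda$. On input $x_n$, the menus attain the maxima in (1), and $Fx_n=x_{n+1}$.*

See Appendix B.1 for the proof. The lemma implies that the next $m$ decisions depend only on the signs of forms of norm at most $\Lambda^m$. A short vector can reproduce all these signs.

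**Lemma 2.** *Fix $\varepsilon\in(0,1)$. Given an integer $H\ge2$ and $x\in\mathbb Z^d$ with $b$-bit entries, one can compute in $\mathrm{poly}(d)(b+\log H)^{1+\varepsilon}$ bit operations a vector $\tilde x=\mathsf{Round}(x,H)\in\mathbb Z^d$ with $O(d^3+d^2\log H)$-bit entries such that*

$$\operatorname{sign}\langle a,\tilde x\rangle=\operatorname{sign}\langle a,x\rangle\quad\text{for all }a\in\mathbb Z^d\text{ with }\|a\|_1\le H.$$

This is the rounding of [9], run with the lattice algorithm of [10]. Appendix A verifies the running time.

### 3.2 Divide and Conquer on the Horizon

The following procedure prints the menus of the next $m$ steps from $x$ and returns the product of their matrices.

> **Algorithm 1:** $\mathsf{Run}(x,m)$
> 1. Set $\tilde x\gets\mathsf{Round}(x,\Lambda^m)$.
> 2. If $m=1$, call $\mathsf{Step}(\tilde x)$, print its menus and return its matrix.
> 3. Set $F_1\gets\mathsf{Run}(\tilde x,\lfloor m/2\rfloor)$.
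> 4. Set $F_2\gets\mathsf{Run}(F_1\tilde x,\lceil m/2\rceil)$.
> 5. Return $F_2F_1$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For every rational $Q$, optimal monotone menus for all states and all $T$ periods, together with the exact optimal revenue, can be computed in $\mathrm{poly}(|Q|)\,T^{1+\varepsilon}$ bit operations.*

*Proof.* Write $x\sim_m x'$ if every integer form of $\ell_1$-norm at most $\Lambda^m$ has the same sign on $x$ and $x'$. For $m\ge1$, $\mathsf{Step}$ then returns the same menus and the same $F$ on both vectors. Since $\|F^{\top}a\|_1\le\Lambda\|a\|_1$, we also have $Fx\sim_{m-1}Fx'$. Hence $x$ and $\tilde x$ produce the same menus and matrices for $m$ steps, and $\mathsf{Run}$ is correct by induction on $m$.

The call $\mathsf{Run}(x_0,T)$ therefore prints an optimal policy. Applying the returned matrix to $x_0=(0,\dots,0,1)$ gives $x_T$, and so $U_T$.

A call with parameter $m$ returns a matrix with entries at most $\Lambda^m$ in absolute value. Its vector $\tilde x$ has $\mathrm{poly}(|Q|)\,m$ bits, regardless of the size of its input. Its parent, if any, has parameter at most $3m$, so its input also has $\mathrm{poly}(|Q|)\,m$ bits. By Lemma 2 and fast integer multiplication, the work outside the recursive calls is $\mathrm{poly}(|Q|)\,m^{1+\varepsilon}$. These costs decrease geometrically over the levels of the recursion, which gives the bound. ∎

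Pricing enters this proof only through Lemma 1. That lemma holds for any explicitly given finite MDP with rational data, discounted or not, by comparing the actions in each state. The theorem therefore holds for such MDPs too.

## 4 Lower Bounds for the Opening Price

We first describe a class of distributions in which the seller faces one binary decision per period. We then show that this decision can be programmed.

### 4.1 Two-Fare Instances

A *two-fare instance* has the following job types, where $\kappa=\sum_\ell p_\ell$ and $\rho=\sum_\ell r_\ell$.

| Length | Value | Delay | Probability |
|---|---|---|---|
| $1$ | $0$ | $0$ | $1-\kappa-\tau$ |
| $2$ | $v$ | $0$ | $\tau$ |
| $\ell\in\{2,\dots,\mathbb L\}$ | $1$ | $0$ | $p_\ell-r_\ell$ |
| $\ell\in\{2,\dots,\mathbb L\}$ | $1$ | $1$ | $r_\ell$ |

Its *parameters* $v,\tau,p_\ell,r_\ell$ must satisfy

$$0<v<1,\qquad \tau>0,\qquad p_\ell>r_\ell\ge0,\qquad \mathbb L(\kappa+\tau)<1.\tag{2}$$

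The *opening price* is the price of length 2 in an opening menu. Define

$$\alpha_n=U_n(0),\qquad\beta_n=U_n(1),\qquad\theta=v-\frac{p_2(1-v)}{\tau},\qquad\delta_n=\theta-\alpha_n+\beta_n .$$

**Lemma 4.** *A two-fare instance satisfies Assumption 1. In state 0 with $n+1$ periods left, the optimal price of length 2 is uniquely $v$ if $\delta_n>0$, uniquely $1$ if $\delta_n<0$, and either if $\delta_n=0$. It is optimal to price length 1 like length 2 and to set all remaining prices to 1. For $n\ge0$,*

$$\begin{aligned}\alpha_{n+1}&=(1-\kappa)\alpha_n+\textstyle\sum_\ell p_\ell\,\beta_{n+2-\ell}+\kappa+\tau(\delta_n)_+,\\ \beta_{n+1}&=(1-\rho)\alpha_n+\textstyle\sum_\ell r_\ell\,\beta_{n+1-\ell}+\rho.\end{aligned}\tag{3}$$

The proof is in Appendix B.2.

### 4.2 Programming the Prices

System (3) is linear except for the term $(\delta_n)_+$. Typically that term influences all later values of $\delta$. We choose the probabilities of the jobs that can wait so that this influence cancels exactly after finitely many periods, and has prescribed coefficients until then.

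Let $P\ge4$ be even, and let $M\ge2G$ be positive integers. A *$(P,G,M)$-kernel* is a real vector $(k_1,\dots,k_{P-1})$ with

$$k_m=-M\ \text{ for odd }m,\qquad k_2=G,\qquad -M\le k_m\le G\ \text{ for even }m.$$

A sequence $u$ *follows* the kernel if $u_n=0$ for $n<0$ and

$$u_n=e_n+\sum_{m=1}^{P-1}k_m\,(u_{n-m})_+\qquad(n\ge0),\tag{4}$$

where $|e_n|\le\frac32$ for all $n$, $e_n\ge\frac12$ for even $n\le P-2$, and $e_n=0$ for $n>P-2$. The terms $e_n$ account for the end of the horizon.

**Lemma 5.** *From $(P,G,M)$ one can compute a rational $\lambda\in(0,1)$ and an affine map with rational coefficients that sends each $(P,G,M)$-kernel to the parameters of a two-fare instance with $\mathbb L=P+1$. In this instance, the sequence $u_n=M\delta_n/(G\lambda^{n+1})$, $n\ge0$, follows the kernel.*

The proof is in Appendix B.3.

A *program* has registers $x_1,\dots,x_R$, initially zero. In each round $t=1,2,\dots$ it executes, for $i=1,\dots,R$ in order,

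$$x_i\gets\Big(c_i+\sum_{j\ne i}c_{ij}x_j\Big)_+ .$$

Let $\xi_i(t)$ be the quantity inside the parentheses in round $t$. For an integer $B\ge1$, the program is *$B$-bounded* if all coefficients and all register values are at most $B$ in absolute value.

To run a program on the single sequence (4), we give each register its own residue modulo $P$. The residues are spaced so that each lag connects at most one ordered pair of them. Three further residues carry clock signals, which keep $u$ negative at all unused residues.

**Lemma 6.** *From $(R,B)$ one can compute $(P,G,M)$, offsets $o_1,\dots,o_R\in[0,P)$, and an integer affine map that sends the coefficients of each $B$-bounded program with $R$ registers to a $(P,G,M)$-kernel. For every sequence $u$ following this kernel, there is $\gamma\in[1,3]$ with*

$$u_{tP+o_i}=\gamma\,\xi_i(t)\qquad\text{for all }i\text{ and all }t\ge1.$$

*If the registers are eventually constant, then $u$ is eventually periodic.*

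The proof is in Appendix B.4. Combining Lemmas 4, 5 and 6 gives the following.

**Theorem 7.** *Every $B$-bounded program with $R$ registers has a two-fare instance whose opening price at horizon $T=tP+o_i+1$, for $t\ge1$, is uniquely $v$ if $\xi_i(t)>0$ and uniquely $1$ if $\xi_i(t)<0$. The parameters of the instance are rational affine functions of the coefficients of the program. These functions, $P$, the offsets and $\mathbb L=P+1$ are computable from $(R,B)$.*

### 4.3 Arithmetic Operations

Our first application makes the opening price oscillate exponentially often along a line segment of instances.

**Theorem 8.** *There are a constant $\mathbb L$ and an infinite arithmetic progression of horizons $T$ on which every arithmetic algorithm that selects an optimal opening fare for all two-fare instances of maximum length $\mathbb L$ uses $\Omega(T)$ operations in the worst case.*

*Proof.* For $\eta\in[0,1]$, consider the 2-bounded program

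$$x_1\gets(\eta-\eta x_4+x_3)_+,\qquad x_2\gets(2x_1-1)_+,\qquad x_3\gets(2x_1-2x_2)_+,\qquad x_4\gets1 .$$

Let $\varphi(y)=\min\{2y,2-2y\}$ be the tent map. In round $t$ the program sets $x_1=\varphi^{t-1}(\eta)$ and $x_3=\varphi^t(\eta)$. Thus $\xi_2(t)=2\varphi^{t-1}(\eta)-1$. At $\eta=j/2^{t-1}$ this equals $-1$ for even $j$ and $+1$ for odd $j$.

Theorem 7 gives instances $Q_\eta$ whose parameters are affine in $\eta$. At horizon $T=tP+o_2+1$, their unique opening prices differ at the two ends of each of the $2^{t-1}$ intervals $[j/2^{t-1},(j+1)/2^{t-1}]$.

Suppose an algorithm uses at most $h$ operations on these inputs. Consider its computation tree, keeping only nodes reached by some $Q_\eta$. There are at most $3^h$ tests. Each tests a rational function of $\eta$ whose numerator and denominator have degree at most $2^h$. Call a point *critical* if it is a zero or pole of a tested function that is not identically zero. There are at most $2\cdot6^h$ critical points.

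On an interval without critical points, the algorithm follows one path and selects one fare. So each of the $2^{t-1}$ closed intervals contains a critical point, and each point lies in at most two of them. Hence $4\cdot6^h\ge2^{t-1}$, and $h\ge(t-3)/\log_26=\Omega(T)$. ∎

### 4.4 Bit Operations

We now fix the distribution, so that the horizon is the only input.

**Lemma 9.** *Given a multitape Turing machine with some states marked, one can compute an integer $B$ and a rational $B$-bounded program with the following property. If the machine, started on blank tapes, is in a marked state after $t$ steps, then $\xi_R(t)=1$. Otherwise $\xi_R(t)=-1$. If the machine halts, the registers are eventually constant.*

Here a halted machine keeps its configuration. The proof is in Appendix B.5.

**Theorem 10.** *There is a rational two-fare instance for which no algorithm computes an optimal opening price from $T$ in $o(T/\log T)$ bit operations.*

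*Proof.* By [15], there is a universal machine that simulates $h$ steps of the $i$-th multitape machine, on an input of length at most $h$, in $O_i(h\log h)$ steps. Let $i(j)$ be the exponent of 2 in $j$, so that every index occurs infinitely often.

Define a machine $Z$ that works in stages $j=1,2,\dots$. In stage $j$ it runs the universal machine on machine $i(j)$ and input $1^j$ for $2^{j^2}$ steps, idling if the simulation ends early. It then clears the tapes used by the simulation. Finally it sets a flag, which is on exactly when the simulation ended with the answer "price 1". The flag is held in the finite control until the end of the next stage. The marked states are those in which the flag is on.

With a binary counter on a separate tape, stage $j$ lasts between $2^{j^2}$ and $c\,2^{j^2}$ steps, for an integer constant $c$. Put $t_j=2c\,2^{j^2}$. For large $j$, stage $j$ has ended by step $t_j$ and stage $j+1$ has not.

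Apply Lemma 9 and Theorem 7 to $Z$. For large $j$, the unique opening price at horizon $T_j=t_jP+o_R+1$ is $v$ if the simulation in stage $j$ answered "price 1", and is $1$ otherwise.

Suppose an algorithm finds the opening price of this instance in $o(T/\log T)$ steps. Let machine $i$, on input $1^j$, compute $T_j$, run this algorithm, and report which fare it selects. This takes $o(2^{j^2}/j^2)$ steps, so its universal simulation takes $o(2^{j^2})$ steps. For large $j$ with $i(j)=i$, the simulation in stage $j$ therefore finishes. The unique opening price at $T_j$ is then the fare that the algorithm did not select, a contradiction. ∎

**Corollary 11.** *It is undecidable whether a given rational two-fare instance has optimal menus that are eventually periodic in the number of periods left.*

*Proof.* Given a machine $W$, build a machine that simulates $W$ on blank tapes. After the $j$-th simulated step, it visits a marked state once and then spends at least $j$ steps in unmarked states. It halts if $W$ halts. Apply Lemma 9 and Theorem 7.

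If $W$ halts, the sign of $\delta_n$ is eventually periodic by Lemmas 5 and 6, and Lemma 4 gives eventually periodic optimal menus. Otherwise, the opening price is unique at each horizon $tP+o_R+1$, and along these horizons it equals $v$ infinitely often with unbounded gaps. No optimal menus are then eventually periodic. ∎

## 5 Conclusions and Future Work

In the worst case, one optimal price costs about as much to compute as the whole optimal policy. The dependence on $T$ in the algorithm of [1] is optimal when arithmetic has unit cost. When bits are counted, its quadratic cost can be reduced to $T^{1+\varepsilon}$, and no exponent below one is possible.

**Future Work.** Our exact cancellation uses jobs that can wait one period, and we do not know whether the linear lower bounds hold when $D\equiv0$. The maximum length in our instances is a large constant, and it would be interesting to find the smallest one that suffices. We have also made no attempt to optimize the polynomial in Theorem 3.

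## A Sign-Preserving Rounding

We use the following consequence of [10]. There is an absolute integer constant $c$ such that, given a basis of a full-rank lattice in $\mathbb Z^n$ with $b$-bit entries, one can find a nonzero lattice vector of length at most $2^{cn}\det^{1/n}$ in $\mathrm{poly}(n)\,b^{1+\varepsilon}$ bit operations.

**Proof of Lemma 2.** We follow [9], and write $\|\cdot\|$ for the maximum norm. If $x=0$, return $0$. Otherwise let $W=(2^{c(d+1)}\cdot2H)^{d+1}$ and consider the lattice

$$\big\{\big(q/W,\ qx/\|x\|-y\big):q\in\mathbb Z,\ y\in\mathbb Z^d\big\}.$$

It has determinant $1/W$. After scaling by $W\|x\|$, it has an integer basis with $O(b+\log W)$-bit entries. We can therefore find $(q,y)\ne0$ whose lattice vector has length at most $1/(2H)$. This forces $q\ne0$. Changing signs if necessary, we have $1\le q\le W$ and $\|y\|\le W$.

Put $x'=qx-\|x\|y$, so that $\|x'\|\le\|x\|/(2H)$. If $x_i=0$ or $|x_i|=\|x\|$, then $qx_i/\|x\|-y_i$ is an integer of absolute value below 1, and so $x_i'=0$. Thus $x'$ has strictly smaller support than $x$.

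For an integer vector $a$ with $\|a\|_1\le H$,

$$q\langle a,x\rangle=\|x\|\langle a,y\rangle+\langle a,x'\rangle,\qquad|\langle a,x'\rangle|\le\|x\|/2 .$$

So $\langle a,x\rangle$ has the sign of $\langle a,y\rangle$ if that is nonzero, and the sign of $\langle a,x'\rangle$ otherwise. Compute $\tilde x'=\mathsf{Round}(x',H)$ recursively and return

$$\tilde x=(H\|\tilde x'\|+1)\,y+\tilde x' .$$

The same two cases show that $\tilde x$ has the required signs.

The recursion has depth at most $d$, and $\|\tilde x\|+1\le2HW(\|\tilde x'\|+1)$. The output entries therefore have $O(d\log(2HW))=O(d^3+d^2\log H)$ bits. Each level uses one lattice reduction and $\mathrm{poly}(d)$ operations on integers of $\mathrm{poly}(d)(b+\log H)$ bits, which gives the running time. ∎

## B Detailed Proofs

### B.1 One Step of Backward Induction

**Proof of Lemma 1.** Fix $s$. For $\mu\in\mathcal V\cup\{\infty\}$, let $g(\ell,\mu)$ be the $\ell$-th summand of (1) at price $\mu$. Define

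$$J(0,\mu)=0,\qquad J(\ell,\mu)=g(\ell,\mu)+\max_{\mu'\le\mu}J(\ell-1,\mu').$$

The maximum over monotone menus is $\max_\mu J(\mathbb L,\mu)$, and backtracking recovers an optimal menu.

The quantity $\Delta^{n+1}g(\ell,\mu)$ is an integer linear form in $x_n$. Its coefficients do not depend on $n$, and its $\ell_1$-norm is at most $\Delta(\mathbb V+2)\,\mathbb P[L=\ell]$. The procedure stores each table entry as a sum of these forms, which has norm at most $\Delta(\mathbb V+2)$. It compares two entries by testing the sign of their difference at $x$, and breaks ties in a fixed order. Each such difference has norm at most $\Lambda$.

Row $s$ of $F$ is the winning form plus $\Delta$ times the coordinate of state $s-1$. Its norm is at most $\Delta(\mathbb V+3)\le\Lambda$. The last row multiplies the last coordinate by $\Delta$. By (1), $Fx_n=x_{n+1}$. In particular, every $x_n$ is integral. ∎

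### B.2 Optimal Menus in Two-Fare Instances

**Proof of Lemma 4.** Wherever it is defined, the conditional probability in Assumption 1 equals $0$ for $\ell=1$ and $\mathbf 1[\mu'\le1]$ for $\ell\ge3$. For $\ell=2$ it lies between these two numbers. So the assumption holds.

We first solve (1) without requiring monotone menus. For this relaxed recursion, $U_n(s)$ is non-increasing in $s$ [1, Lemma 3]. Opportunity costs are therefore non-negative, and $U_{n+1}(0)\le U_n(0)+\mathbb E[V]$. Refusing all jobs for $s$ periods gives $U_n(s)\ge U_{n-s}(0)$. Hence, for $s\in\{0,1\}$,

$$C_n(s,\ell)=U_n(0)-U_n(s+\ell-1)\le\mathbb L\,\mathbb E[V]\le\mathbb L(\kappa+\tau)<1 .$$

Selling at price 1 is thus always profitable. It follows that price 1 is optimal in state 1, and for lengths at least 3 in state 0. No job buys in a state $s\ge2$. Length 1 contributes zero at every non-negative price.

For length 2 in state 0, the opportunity cost is $C=\alpha_n-\beta_n$. The only candidates are price $1$, which contributes $p_2(1-C)>0$, and price $v$, which contributes $(p_2+\tau)(v-C)$. The second contribution exceeds the first by $\tau(\theta-C)=\tau\delta_n$.

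The menus in the statement therefore solve the relaxed recursion. They are monotone, so the two recursions coincide. Every optimal monotone menu must then maximize each summand separately, which gives the uniqueness claims.

Finally, $U_n(s)=\beta_{n-s+1}$ for $s\ge1$, because nothing is sold in states above 1. Substituting this into (1) gives (3). ∎

### B.3 From Kernels to Distributions

**Proof of Lemma 5.** Put $g=G/M\le\frac12$. Let $\omega_j=-k_{j+1}/M$ for $0\le j\le P-2$, and $\omega_j=0$ for other $j$. In the range $0\le j\le P-2$, we have $\omega_j=1$ for even $j$ and $-g\le\omega_j\le1$ for odd $j$, with $\omega_1=-g$.

We take $\lambda$ to be a sufficiently small positive rational. All constants hidden in $O(\cdot)$ below are computable from $(P,G,M)$, so one computable $\lambda$ serves all kernels.

*The instance.* Set

$$\kappa=\tfrac32g\lambda,\qquad\rho=\tfrac12g\lambda,\qquad\tau=M\lambda,\qquad w(X)=\sum_j\omega_j\lambda^jX^j .$$

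Since $w(0)=1$, there is a polynomial $h$ with

$$\big(1-(1-\kappa)X\big)\,w+(1-\rho)X\,h=1.\tag{5}$$

Let $y=(1+\kappa X)w$, $z=(1+\kappa X)h$ and $f=X(\kappa w-\rho h)$. These polynomials have degree at most $P-1$. We write $w_j,y_j,z_j,f_j$ for the coefficients of $X^j$. Define the probabilities by

$$\begin{aligned}p(X)&=\textstyle\sum_\ell p_\ell X^{\ell-1}=1-(1-\kappa)X-(1-X)z,\\ r(X)&=\textstyle\sum_\ell r_\ell X^{\ell}=1-(1-\rho)X-(1-X)y.\end{aligned}$$

Then $p(1)=\kappa$ and $r(1)=\rho$, as required. Finally set $v=(p_2+\tau f(1))/(p_2+\tau)$, which makes $\theta=f(1)$.

*Validity.* We have $y_j=\lambda^j\nu_j$, where $\nu_j=\omega_j+\frac32g\,\omega_{j-1}$. For $0\le j\le P-1$, the number $\nu_j$ is at least $g/2$ when $j$ is odd, and at least $1-\frac32g^2\ge g/2$ when $j$ is even. Also $y_0=1$ and $y_1=\rho$.

Multiplying (5) by $1+\kappa X$ and comparing coefficients gives $z_0=1$ and

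$$z_j=\frac{(1-\kappa)y_j-y_{j+1}}{1-\rho}=\lambda^j\big(\nu_j+O(\lambda)\big)\qquad(1\le j\le P-1).$$

It follows that $p$ has no constant term and that $r$ has no constant or linear term. The other coefficients are

$$\begin{aligned}p_2&=\kappa-z_1=g\lambda+O(\lambda^2),\\ p_\ell&=z_{\ell-2}-z_{\ell-1}=\lambda^{\ell-2}\big(\nu_{\ell-2}+O(\lambda)\big)&&(3\le\ell\le P+1),\\ r_\ell&=y_{\ell-1}-y_\ell=\lambda^{\ell-1}\big(\nu_{\ell-1}+O(\lambda)\big)&&(2\le\ell\le P),\end{aligned}$$

and $r_{P+1}=0$. In particular $r_2=\frac12g\lambda+O(\lambda^2)$. So $p_\ell>r_\ell\ge0$ for all $2\le\ell\le P+1$ when $\lambda$ is small.

From (5) we also obtain

$$f_j=\frac{(\kappa-\rho)w_{j-1}+\rho w_j}{1-\rho}=g\lambda^j\big(\omega_{j-1}+O(\lambda)\big)\qquad(1\le j\le P-1).\tag{6}$$

Thus $f(1)=g\lambda+O(\lambda^2)$ lies in $(0,1)$, and so does $v$. Moreover $(P+1)(\kappa+\tau)=O(\lambda)$. Hence (2) holds for small $\lambda$.

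The polynomials $w,h,y,z,f,p,r$ are affine in the kernel. The numbers $\tau$ and $p_2$ do not depend on the kernel, since $p_2$ involves only $\omega_0,\omega_1,\omega_2$. So all parameters, including $v$, are affine in the kernel.

*The recurrence.* Let $\alpha$, $\beta$ and $Y$ be the formal power series with coefficients $\alpha_n$, $\beta_n$ and $(\delta_n)_+$, for $n\ge0$. System (3) becomes

$$\begin{aligned}\big(1-(1-\kappa)X\big)\alpha-p\,\beta&=\frac{\kappa X}{1-X}+\tau XY,\\ -(1-\rho)X\alpha+(1-r)\beta&=\frac{\rho X}{1-X}.\end{aligned}$$

Take $w$ times the first equation minus $h$ times the second. By (5), the coefficient of $\alpha$ is 1. The coefficient of $-\beta$ is

$$wp+h(1-r)=1-(1-X)(wz-hy)=1,$$

because $wz=hy$. Therefore

$$\alpha-\beta=\frac f{1-X}+\tau XwY .$$

Since $\theta=f(1)$, comparing coefficients of $X^n$ gives

$$\delta_n=\sum_{j>n}f_j-\tau\sum_{m=1}^{n}w_{m-1}(\delta_{n-m})_+ .$$

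Divide by $g\lambda^{n+1}$ and use $-\tau w_{m-1}=\lambda^mk_m$ for $1\le m\le P-1$. This yields (4) with $e_n=\sum_{j>n}f_j/(g\lambda^{n+1})$. By (6), $e_n=\omega_n+O(\lambda)$ for $n\le P-2$, and $e_n=0$ afterwards. The conditions on $e_n$ hold for small $\lambda$. ∎

### B.4 From Programs to Kernels

**Proof of Lemma 6.** We use *nodes* $0,\dots,N$, where $N=R+3$. Nodes $0,1,2$ are *clocks*. Renumber the registers so that they are nodes $3,\dots,N-1$. Node $N$ carries the clock value into the next round. Set

$$G=B+4,\qquad M=8(N+1)^2G^2,\qquad\sigma_i=\tfrac23(4^i-1),\qquad P=4\sigma_N .$$

The offset of a register is the number $\sigma_i$ of its node. All $\sigma_i$ are even, and $(\sigma_0,\sigma_1,\sigma_2)=(0,2,10)$. A sum of three of them lies in $[0,P)$, so uniqueness of base-4 expansions gives:

> $(\ast)$ The residue of $\sigma_i+\sigma_j+\sigma_l$ modulo $P$ determines the multiset $\{i,j,l\}$.

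In particular, the *differences* $\sigma_i-\sigma_j$ with $i\ne j$ are distinct and nonzero modulo $P$.

*The kernel.* Define weights $A_{ij}$ for $i\ne j$ as follows. Let $A_{10}=G$ and $A_{20}=A_{N0}=A_{0N}=1$. For registers $i$ and $j$, let

$$A_{i0}=-4,\qquad A_{iN}=4+c_i,\qquad A_{ij}=c_{ij}.$$

All other weights are zero. For $1\le m\le P-1$, put $k_m=A_{ij}$ if $m\equiv\sigma_i-\sigma_j\pmod P$, and $k_m=-M$ if $m$ is not a difference. Differences are even, $k_2=A_{10}=G$, and $|A_{ij}|\le G$. So $k$ is a $(P,G,M)$-kernel, and it is affine in the program.

Let $u$ follow this kernel. Call $tP+\sigma_i$ the *position* of node $i$ in round $t$, and call every other integer *idle*. Put $\gamma=e_0+e_{\sigma_N}\in[1,3]$. We prove the following claims together by induction on $n\ge0$.

- **(a)** If $n$ is idle, then $u_n<0$.
- **(b)** In round 0, the clocks have values in $[\frac12,3G]$, the registers have negative values, and node $N$ has value $\gamma$.
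- **(c)** In round $t\ge1$, nodes $0,1,2,N$ have values $\gamma,G\gamma,\gamma,\gamma$, and register $i$ has value $\gamma\xi_i(t)$.

These claims imply that every clock value is at least $\frac12$ and that every $(u_n)_+$ is at most $3G$.

*Positions of nodes.* Let $n$ be a position of node $i$. The preceding $P-1$ integers contain exactly one position $n_j$ of each node $j\ne i$, and none of node $i$. Idle integers contribute nothing to (4), by (a). Hence

$$u_n=e_n+\sum_{j\ne i}A_{ij}(u_{n_j})_+ .$$

In round 0 we have $e_n\in[\frac12,\frac32]$, and nodes $j>i$ contribute nothing because $n_j<0$. The clocks receive $e_0$, $Ge_0+e_2$ and $e_0+e_{10}$. Each register receives $e_n-4e_0<0$, and node $N$ receives $\gamma$. This is (b).

In later rounds $e_n=0$. Node 0 copies node $N$, and nodes $1,2,N$ receive $G\gamma,\gamma,\gamma$. Register $i$ receives

$$-4\gamma+(4+c_i)\gamma+\sum_{j\ne i}c_{ij}\,\gamma x_j=\gamma\,\xi_i(t),$$

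where $x_j$ is the current content of register $j$ in the program. This is (c).

*Idle integers.* Let $n>0$ be idle. It suffices to find a clock $a$ with $\sigma_a<n$ such that $n-\sigma_a$ is not a difference modulo $P$. The latest position of that clock is then non-negative and contributes at most $-M/2$ to (4). At most $(N+1)^2$ lags have positive coefficients, so

$$u_n\le\tfrac32+3(N+1)^2G^2-M/2<0 .$$

If $n$ is not a difference, take $a=0$. Otherwise $n\equiv\sigma_i-\sigma_j$ for a unique pair $i\ne j$. Since $n$ is even and idle, we have $n>2$ and $j\ne0$.

Suppose that $n-\sigma_a\equiv\sigma_{i'}-\sigma_{j'}$ for some $a\in\{1,2\}$. By $(\ast)$, the multisets $\{0,i,j'\}$ and $\{a,i',j\}$ are equal. As $j\notin\{0,i\}$, we get $j=j'$, and then $i=a$. So at most one of the clocks 1 and 2 fails, which settles the case $n>10$.

If $2<n<10$, clock 1 does not fail. Otherwise $i=1$ and $n-2+\sigma_j\equiv0\pmod P$, although $0<n-2+\sigma_j<P$. This proves (a) and completes the induction.

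Finally, if the registers are eventually constant, then (a) and (c) show that $(u_n)_+$ is eventually $P$-periodic. By (4), so is $u_n$. ∎

### B.5 From Turing Machines to Programs

**Proof of Lemma 9.** We use the stack encoding of [12]. Let the alphabet be $\{0,\dots,q-1\}$, with $0$ the blank. Split each tape at its head into two stacks. Encode a stack $a_1a_2\cdots$, top first, by

$$S=\sum_{i\ge1}2a_i(2q)^{-i}\in[0,1].$$

Popping $a_1$ maps $S$ to $2qS-2a_1$, and pushing $a$ maps $S$ to $(S+2a)/(2q)$. Since $2qS\in[2a_1,2a_1+1]$,

$$\mathbf 1[a_1\ge a]=(2qS-2a+1)_+-(2qS-2a)_+ .$$

Differences of these expressions give the indicators $\mathbf 1[a_1=a]$.

Encode the control state by one indicator for each state other than the initial one. The indicator of the initial state is one minus their sum. A configuration is now a point of a unit cube, and the initial configuration is zero.

A *case* $\chi$ specifies the control state and the top symbol of every stack. Its indicator $I_\chi$ is a conjunction of indicators $I_1,\dots,I_h$ already constructed, so $I_\chi=(I_1+\dots+I_h-h+1)_+$. Within case $\chi$, each coordinate of the next configuration is a rational affine function $\Phi_\chi$ of the current configuration. Let the integer $H$ bound all $|\Phi_\chi|$ on the cube. That coordinate then equals

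$$\sum_\chi\big(\Phi_\chi-H(1-I_\chi)\big)_+ .$$

Give each positive part above its own register, in order of evaluation. After these, place the configuration registers, which receive the displayed sums. The last register has argument $2\cdot\mathbf 1[\text{the state is marked}]-1$, which is affine in the new configuration.

No register reads itself, and one round performs one step of the machine. The configuration stays in the cube, so all registers obey a computable bound $B$. If the machine halts, its configuration stops changing, and the registers are constant from the next round on. ∎
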